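# Delay-independent stabilization with switched delays: exact conditions for scalar plants and for plants of spectral radius at most one

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear plant receives its commands through a network that delays each of them by an arbitrary element of a finite set $D$. Commands may overtake one another, and simultaneous arrivals are added. We ask which plants can be stabilized by a causal controller that measures the plant state, is not told the delays, and is otherwise unrestricted.

For scalar plants we answer this question for every $D$ with one explicit inequality. Linear controllers reach this limit when $D$ has two elements. For every larger $D$, some stabilizable scalar plants admit no linear stabilizing controller, even a time-varying one with unbounded memory. For plants of any dimension with spectral radius at most one, we give a necessary and sufficient condition that is decidable for rational data. It shows that no semialgebraic criterion exists for two states, one input and $D=\{0,1,2\}$. For arbitrary rational plants, we show that the best achievable growth rate can be computed to any precision.

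## I. Introduction

When a control loop is closed over a multi-hop network, successive commands may follow different routes. They can then reach the actuator out of order or together, and in some time slots nothing arrives. Jungers, D'Innocenzo and Di Benedetto [1] modeled this situation as a linear system with *switched delays*. They showed that every controllable scalar plant can be stabilized if the controller knows the delay of the command it is sending.

The *delay-independent* case, in which the controller lacks this knowledge, was left open even for the plant $x(t+1)=ax(t)+bu(t)$. For $D=\{0,1\}$ and one family of linear controllers, [1] shows that $a=2$ can be stabilized and $a>3$ cannot. Its first open question asks for which $a$, $b$ and $D$ a stabilizing linear controller exists.

The sequel [2] decides controllability when the delays are known far enough in advance. It also shows by example that nonlinear control can be necessary when they are unknown, and asks how to design such controllers. A numerical method for suboptimal linear design appears in [3]. For conventional delay models, limits on the delay that linear time-invariant controllers can tolerate are given in [4], [5]. The closest exact result is the zero-error control capacity of Ranade and Sahai [6], which concerns a scalar plant with a memoryless uncertain input gain. It covers $D=\{0,1\}$ if arrivals are acknowledged. For general $D$, several commands of uncertain effect are in transit at once, and their fates are revealed gradually.

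Our first main result solves the scalar problem over all causal controllers. For $D=\{d_1<\dots<d_k\}$, $|a|\ge1$ and $b\ne0$, the plant is stabilizable if and only if

$$
\big(1+|a|^{-d_1-1}\big)\prod_{i=2}^k\big(1+a^{-(d_i-d_{i-1})}\big)>2^{k-1}. \tag{1}
$$

Our second result says exactly when linear controllers reach this limit. For $k=2$ the controllers of [1] do, which settles the existence question as posed there. For every $D$ with $k\ge3$, linear controllers fall strictly short. We do not determine their exact threshold in that case.

Our third result is an exact test for plants of any dimension, with any number of inputs, whose spectral radius is at most one. It implies that no algebraic formula like (1) exists for general plants with two states. We also obtain eigenvalue tests for fully actuated plants when $k=2$ or when the eigenvalues of modulus at least one are real.

Section II states the problem. Section III develops tools for arbitrary plants, including an approximation algorithm for the optimal rate. Section IV treats scalar plants, Section V treats higher dimensions, and Section VI lists open questions.

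## II. Problem formulation

Let $A\in\mathbb R^{n\times n}$ and $0\ne B\in\mathbb R^{n\times m}$. Let $D=\{d_1<\dots<d_k\}$ be a set of nonnegative integers. A single delay is classical, so we assume $k\ge2$. We write

$$N=d_k,\qquad \Delta_1=d_1+1,\qquad \Delta_i=d_i-d_{i-1}\quad(2\le i\le k).$$

**Definition 1** ([1]). The *system with switched delays* is

$$
x(t+1)=Ax(t)+B\sum_{\tau\ge0:\ \tau+\sigma(\tau)=t}v(\tau), \tag{2}
$$

where $v(\tau)$ is the command sent at time $\tau$ and $\sigma:\mathbb N\to D$ is an arbitrary switching signal.

**Definition 2.** A *controller* is a sequence of maps $v(t)=K_t(x(0),\dots,x(t))$. It is *linear* if every $K_t$ is linear.

All our controllers are thus delay-independent. The linear ones include the laws considered in [1], which have the form

$$
v(t)=L_0x(t)+\sum_{j=1}^N L_jv(t-j). \tag{3}
$$

**Definition 3.** The plant is *stabilizable* if some controller gives $x(t)\to0$ and $v(t)\to0$ for all $x(0)$ and $\sigma$. The *optimal rate* $\rho^*$ is the infimum of the $r>0$ for which some controller and constant $C$ give $|x(t)|+|v(t)|\le Cr^t|x(0)|$ for all $x(0)$, $\sigma$ and $t$.

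In (2) the network is initially empty. This loses no generality, since a controller can empty it by staying silent for $N$ steps.

## III. Arbitrary plants

### A. Modeling

The model in [1] sorts the commands in transit by arrival time. We sort them by age. Let $w_j(t)=v(t-j)$ if that command exists and has not arrived before time $t$, and let $w_j(t)=0$ otherwise. Put

$$\xi=(x,w_1,\dots,w_N),\qquad w_0=v.$$

A *mode* is a set $E$ with $N\in E\subseteq D$. It lists the ages that are delivered at the current step. Define the linear map $f_E(\xi,v)=(x',w_1',\dots,w_N')$ by

$$
x'=Ax+B\sum_{j\in E}w_j,\qquad
w'_{j+1}=\begin{cases}0&j\in E,\\ w_j&j\notin E,\end{cases}\qquad 0\le j<N. \tag{4}
$$

**Proposition 1.** *The trajectories of (2) are exactly those of $\xi(t+1)=f_{E(t)}(\xi(t),v(t))$, with $\xi(0)=(x(0),0)$ and an arbitrary sequence of modes.*

*Proof.* Given $\sigma$, take $E(t)=\{j\le t:\sigma(t-j)=j\}\cup\{N\}$. Given the modes, take $\sigma(\tau)=\min\{j:j\in E(\tau+j)\}$. In both cases the trajectories agree, because a delivered command is replaced by zero. ∎

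Controllers are deterministic. An adversary who chooses $E(t)$ after seeing $v(t)$ therefore produces an admissible switching signal.

### B. Analysis

For a seminorm $W$ on the space of states $\xi$, define

$$\mathcal TW(\xi)=\inf_v\max_E W(f_E(\xi,v)).$$

This is again a seminorm, and $\mathcal T$ is monotone and positively homogeneous. Bounds obtained from such an operator are known for switched systems whose full state is measured [7]; see also [8]. Here only $x$ is measured, so we must also show that $\xi$ can be recovered. The idea of choosing inputs whose delivery can be detected was used for packet losses in [9].

**Theorem 1.** *For every $r>0$, exactly one of the following holds.*

1. *There are a norm $V$ and a number $r'<r$ with $\mathcal TV\le r'V$. In this case $\rho^*<r$.*
2. *There is a nonzero seminorm $W$ with $\mathcal TW\ge rW$. In this case, from some $x(0)$, the adversary can prevent $r^{-t}\xi(t)\to0$, even against a controller that knows $\xi$. Hence $\rho^*\ge r$.*

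*In particular, the plant is stabilizable if and only if $\rho^*<1$.*

*Proof.* We first show that $V$ or $W$ exists. Set $V_0=\|\cdot\|$ and $V_{T+1}=\|\cdot\|+r^{-1}\mathcal TV_T$. These norms increase with $T$. Let $C_T$ be the maximum of $V_T$ on the unit sphere.

If $C_T\le C$ for all $T$, then $V_T$ converges uniformly on the sphere to a norm $V$. Since $V_T\le V\le(1+o(1))V_T$, we get $V=\|\cdot\|+r^{-1}\mathcal TV$. Thus $\mathcal TV\le r(1-1/C)V$.

If $C_T\to\infty$, a subsequence of the $1$-Lipschitz functions $V_T/C_T$ converges to a nonzero seminorm $W$. For all $\xi$ and $v$,

$$\max_EV_T(f_E(\xi,v))\ge r\big(V_{T+1}(\xi)-\|\xi\|\big)\ge r\big(V_T(\xi)-\|\xi\|\big).$$

Dividing by $C_T$ and passing to the limit gives $\mathcal TW\ge rW$.

Suppose that $W$ is as in case 2. Sending zero for $N$ steps empties the network. If $W$ vanished on all states $(x,0)$, it would therefore vanish everywhere. Choose $x(0)$ with $W(x(0),0)>0$. Whatever the commands, the adversary can maintain $W(\xi(t))\ge r^tW(\xi(0))$.

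Suppose that $V$ is as in case 1, and fix $r''\in(r',r)$. We construct a controller that knows $\xi(t)$ at every step, as it does at $t=0$. If $\xi=0$, it sends zero. Otherwise, the set of $v$ satisfying

$$\max_EV(f_E(\xi,v))<r''V(\xi)$$

is open and nonempty. Since $B\neq0$, it contains a command with

$$
Bv\notin\Big\{\sum_{j=1}^N\varepsilon_jBw_j:\ \varepsilon_j\in\{-1,0,1\}\Big\}. \tag{5}
$$

The controller sends such a command. By induction, distinct subsets of the nonzero commands in transit have distinct sums after multiplication by $B$. Hence $x(t+1)-Ax(t)$ reveals which of them arrived, and this determines $\xi(t+1)$.

We obtain $V(\xi(t))\le (r'')^tV(\xi(0))$. The commands obey a bound of the same order, because $v$ is a component of $f_{\{N\}}(\xi,v)$. So $\rho^*<r$, and the two cases exclude each other. ∎

We will use the following consequence repeatedly: to prove $\rho^*<r$, it suffices to obtain $r^{-t}\xi(t)\to0$ with a controller that knows $\xi$.

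### C. Design

The rate of a given linear closed loop can be approximated to any precision [1]. The same is true of the best rate over all controllers.

**Corollary 1.** *There is an algorithm that, given $D$ and rational $A$, $B$, $\varepsilon>0$, computes $\rho^*$ to within $\varepsilon$.*

*Proof.* Every seminorm is approximated, within a factor arbitrarily close to one, by polyhedral seminorms $\max_{i\le L}|\langle\pi_i,\xi\rangle|$. Fix rationals $0<r_1<r_2$. By Theorem 1:

- If $\rho^*<r_2$, some polyhedral norm satisfies $\mathcal TV\le r_2V$. Any such norm proves $\rho^*\le r_2$.
- If $\rho^*>r_1$, some nonzero polyhedral seminorm satisfies $\mathcal TW\ge r_1W$. Any such seminorm proves $\rho^*\ge r_1$.

For fixed $L$, the existence of either certificate is a first-order statement over the reals, and is decidable [10]. At least one certificate exists, so a search over $L$ terminates. Since $0\le\rho^*\le\|A\|$, repeated trisection gives the result. ∎

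When the algorithm finds a norm $V$, the proof of Theorem 1 turns it into a controller. Each step solves a linear program and perturbs the solution slightly to satisfy (5).

## IV. Scalar plants

In this section $A=a\ne0$ and $B=b\ne0$. By rescaling $v$, we take $b=1$.

### A. Modeling

We attach an interval to each command in transit, representing its uncertain effect on the plant. Write $\langle c,s\rangle=[c-s,c+s]$, and fix a rate $r>0$. Define intervals $H_j$ and $I_j=\langle c_j,s_j\rangle$ for $j=N,\dots,0$ by

$$
H_j=\begin{cases}\{1\}&j=N,\\ \operatorname{conv}(\{1\}\cup I_{j+1})&j\in D,\ j<N,\\ I_{j+1}&j\notin D,\end{cases}
\qquad H_j=\langle ac_j,\,rs_j\rangle. \tag{6}
$$

Thus $I_j$ is obtained from $H_j$ by dividing its center by $a$ and its radius by $r$. To a state $\xi$ we associate the Minkowski sum

$$Z(\xi)=x+\sum_{j=1}^Nw_jI_j.$$

Its center is $z=x+\sum_{j\ge1}c_jw_j$. The largest absolute value of a point of $Z(\xi)$ is the nonzero seminorm

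$$
W(\xi)=|z|+\sum_{j=1}^Ns_j|w_j|. \tag{7}
$$

**Proposition 2.** *If $Z(\xi)+vI_0=\langle c,s\rangle$, then*

$$\operatorname{conv}\bigcup_EZ(f_E(\xi,v))=\langle ac,rs\rangle.$$

*Consequently, $\max_EW(f_E(\xi,v))=|a||c|+rs$.*

*Proof.* By (4),

$$Z(f_E(\xi,v))=ax+\sum_{j\in E}w_j+\sum_{j\notin E}w_jI_{j+1}.$$

Membership in $E$ can be chosen independently for each $j\in D\setminus\{N\}$. The convex hull is therefore $ax+\sum_{j=0}^Nw_jH_j$, which equals $\langle ac,rs\rangle$ by (6). ∎

### B. Analysis

Since $\rho^*\le|a|$, the first part of the next theorem determines the optimal rate.

**Theorem 2.** *For a scalar plant and $0<r\le|a|$, we have $\rho^*<r$ if and only if $0\notin I_0$. In particular, a scalar plant with $|a|\ge1$ is stabilizable if and only if (1) holds.*

*Proof.* Suppose that $0\in I_0$. For every $v$, the interval $\langle c,s\rangle=Z(\xi)+vI_0$ contains $Z(\xi)$. Proposition 2 gives

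$$\max_EW(f_E(\xi,v))\ge r(|c|+s)\ge rW(\xi).$$

So $\rho^*\ge r$ by Theorem 1.

Suppose that $0\notin I_0$. By continuity this remains true for some rate $r'<r$, and we use the intervals for $r'$. Apply the law

$$
v=-z/c_0. \tag{8}
$$

Then $c=0$. Since $s_0<|c_0|$, we also have $s\le W(\xi)$. Proposition 2 gives $W(\xi(t))\le(r')^tW(\xi(0))$. It follows that $z$, then $v$, then the $w_j$, and finally $x$ are all $O((r')^t)$. By Theorem 1, $\rho^*<r$.

It remains to compute $I_0$ when $r=1$ and $|a|\ge1$. Put

$$P_i=\prod_{l=i+1}^k\frac{1+a^{-\Delta_l}}2\in[0,1],\qquad 1\le i\le k.$$

With $d_0=-1$, we claim that

$$
H_{d_i}=\langle P_i,1-P_i\rangle,\qquad I_{d_{i-1}+1}=\langle a^{-\Delta_i}P_i,\ 1-P_i\rangle. \tag{9}
$$

The first identity holds for $i=k$. For each $i$, it implies the second by $\Delta_i$ applications of (6). For $i\ge2$, the second interval has right endpoint at most $1$ and left endpoint $2P_{i-1}-1$. Hence $H_{d_{i-1}}=[2P_{i-1}-1,1]$, which completes the induction.

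Taking $i=1$, we find that $0\notin I_0$ if and only if $|a|^{-\Delta_1}P_1>1-P_1$. This is (1). ∎

Let $a^*(D)>1$ be the unique solution in $(1,\infty)$ of

$$\prod_{i=1}^k(1+a^{-\Delta_i})=2^{k-1}.$$

The stabilizable poles form the interval $(-a^*,a^*)$ if all delays have the same parity, and the interval $(-1,a^*)$ otherwise. The number $a^*$ depends on the gaps $\Delta_i$ but not on their order.

**Example 1.** For $D=\{0,1\}$ we get $a^*=1+\sqrt2$, which lies between the values $2$ and $3$ examined in [1]. The sets $\{0,2\}$ and $\{1,2\}$ share the threshold $a^*\approx1.839$. For $D=\{0,1,2\}$, it is $a^*=1/(2^{2/3}-1)\approx1.702$.

### C. Design with linear controllers

The law (8) is linear in $\xi$, but recovering $\xi$ through (5) is nonlinear. Near the threshold, nonlinearity is unavoidable exactly when there are at least three delays.

**Theorem 3.** *Consider scalar plants.*

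1. *If $k=2$, every stabilizable plant is stabilized by a controller of the form (3).*
2. *If $k\ge3$, there is $a_0<a^*(D)$ such that no linear controller stabilizes a plant with $a_0<a<a^*(D)$.*

*Proof of part 1.* We use a small-gain argument, in the spirit of [11]. The case $|a|<1$ is trivial. If $a\le-1$, the delays have the same parity, and multiplying $x(t)$ and $v(t)$ by $(-1)^t$ replaces $(a,b)$ by $(-a,\pm b)$. So assume $a\ge1$.

Write $D=\{d,d+\Delta\}$, and let $q$ be the unit delay operator. Set $\zeta(t)=v(t)$ if $\sigma(t)=d$, and $\zeta(t)=-v(t)$ otherwise. Up to finitely supported terms due to initial conditions, (2) reads

$$2(1-aq)x=q^{d+1}\big[(1+q^\Delta)v+(1-q^\Delta)\zeta\big].$$

For $\beta\in(0,1)$, put

$$g=a^{d+1}\frac{1-\beta a^{-\Delta}}{1+a^{-\Delta}}>0.$$

The polynomial $1-\beta q^\Delta-gq^{d+1}(1+q^\Delta)$ vanishes at $q=1/a$. It therefore equals $(1-aq)X(q)$, where $X(0)=1$ and $\deg X=N$. The controller $X(q)v=-2gx$ has the form (3), and substitution gives

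$$(1-\beta q^\Delta)v=-gq^{d+1}(1-q^\Delta)\zeta.$$

The map from $\zeta$ to $v$ is causal and stable, with $\ell_2$ gain $2g/(1+\beta)$. As $\beta\to1$, this gain tends to $a^{d+1}(1-a^{-\Delta})/(1+a^{-\Delta})$, which is less than $1$ by (1). Since $|\zeta(t)|=|v(t)|$, we get $v\in\ell_2$ for $\beta$ close to $1$, for all initial conditions. Then $x=-X(q)v/(2g)$ also tends to zero. ∎

*Proof of part 2.* Suppose that linear stabilizing controllers exist for a sequence of poles $a>1$ increasing to $a^*$. We will show that in the limit they must follow (8), and that linearity forbids this. We use the intervals for $r=1$ and write $D'=D\setminus\{N\}$. By (9),

$$
s_j=s_{j+1}\ \ (j\notin D),\qquad s_j>s_{j+1}\ \ (j\in D'),\qquad s_j>0\iff j\le d_{k-1}. \tag{10}
$$

*Step 1: a binary tree of trajectories.* Give a node $(\xi,v)$ two children, labeled $y=+$ and $y=-$, by using the modes

$$E_y=\{N\}\cup\{j\in D':yw_j>0\}.$$

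For $j\in D'$, the right endpoint of $H_j$ is $1$, and its left endpoint is that of $I_{j+1}$. Hence the $+$ child attains the right endpoint of the hull in Proposition 2, and the $-$ child attains the left endpoint. The two children satisfy

$$
x^+-x^-=\sum_{j\in D'}|w_j|,\qquad z^+-z^-=\sum_{j\in D'}(1-c_{j+1})|w_j|. \tag{11}
$$

Grow this tree from $x(0)=1$ under a linear stabilizing controller. Along every branch, $W\to0$. So some node with $W>0$ has no descendant with a larger value of $W$. Make it the root and rescale, so that $W=1$ at the root and $W\le1$ everywhere.

Siblings have the same measurements except for the last one. By linearity, $v^+-v^-=\kappa(x^+-x^-)$, where $\kappa$ depends only on the depth. Therefore

$$
\text{the vectors }(x^+-x^-,\ v^+-v^-)\text{ at a given depth are collinear.} \tag{12}
$$

*Step 2: the limiting tree.* At every node, the data $(z,w_0,\dots,w_{d_{k-1}})$ are bounded uniformly as $a\to a^*$. This follows from (7) and (10), and for $w_0$ from Proposition 2. These data determine $W$. They also determine the values $z,w_1,\dots,w_{d_{k-1}}$ at the children, and do so continuously, jointly with $a$. Older commands enter only through $z$, since their intervals are points.

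A diagonal argument now gives a tree for $a=a^*$ that satisfies (12), with $W=1$ at the root and $W\le1$ everywhere. For this pole, $I_0=[0,2c_0]$ with $c_0>0$.

Consider a node with $W=1$. Since $0\in I_0$, we have $|c|+s\ge1$. Its children give $a^*|c|+s\le1$. Thus $c=0$ and $s=1$. So (8) holds, and the interval $Z$ of child $y$ lies in $[-1,1]$ and has $y\cdot1$ as an endpoint. Both children have $W=1$, and by induction these facts hold throughout the tree.

At child $y$ we have

$$yz=1-\operatorname{radius}(Z)=\sum_{j=0}^Ns_j|w_j|-\sum_{j\notin E_y}s_{j+1}|w_j|\ \ge0,$$

where the $w_j$ belong to the parent. Together with (8) and (10)–(12), this gives three facts.

- **(F1)** A nonzero command sent at a node labeled $y$ has sign $-y$. If it is still in transit at an age in $D'$, it is delivered then exactly when the next label is $-y$.
- **(F2)** A child sends a nonzero command exactly when its parent has $w_j\neq0$ for some $j\in D'$.
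- **(F3)** The average
$$\mu=\frac{\sum_{j\in D'}c_{j+1}|w_j|}{\sum_{j\in D'}|w_j|}$$
is the same at all nodes of a given depth at which it is defined.

*Step 3: the numbers $c_{j+1}$, $j\in D'$, are equal.* Suppose not, and let $i\le k-1$ be the least index with $c_{d_i+1}\ne c_{d_1+1}$.

Call a depth *active* on a branch if the command sent there is nonzero. Active depths exist. Indeed, $s=1$ at the root, so some nonzero command reaches an age in $D'$, and (F2) applies. Also by (F2), if $t$ is active then so is $t+\Delta_1$.

Choose a finite path from the root, of length $T$, that maximizes the number of residues modulo $\Delta_1$ occupied by active depths. Let $R$ be this set of residues. On every extension of the path, a depth beyond $T$ is active exactly when its residue is in $R$.

Choose $\tau>T+N$ with residue in $R$, and put $t=\tau+d_i$. We extend the path to depth $t$ in two ways, assigning the labels $y_u$ backwards.

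In the first extension, take $y_u=+$ for $\tau\le u\le t$, and $y_u=-y_{u+\Delta_1}$ for $T<u<\tau$. By (F1), at depth $t$ the command sent at $\tau$ is still in transit, and all older commands have been delivered. Thus $w_{d_i}\ne0$ and $w_{d_l}=0$ for $l>i$. By the choice of $i$, this gives $\mu\ne c_{d_1+1}$. Moreover, by (F2), the residue of $t+1$ is in $R$.

In the second extension, choose the last $\Delta_1$ labels arbitrarily, and take $y_u=-y_{u+\Delta_1}$ for $T<u\le t-\Delta_1$. At depth $t$ we then have $w_j=0$ for all $j>d_1$. Since $t+1$ is active, (F2) gives $w_{d_1}\ne0$. So $\mu=c_{d_1+1}$, contradicting (F3).

*Step 4: equality is impossible.* By (9), $c_{d_i+1}=a^{-\Delta_{i+1}}P_{i+1}$, where now $a=a^*$. The common value is therefore $\gamma=a^{-\Delta_k}$. Since $k\ge3$, we may take $i=k-2$, which gives

$$a^{\Delta_k}-2a^{\Delta_{k-1}}+1=0.$$

As $a>1$, this forces $\Delta_k>\Delta_{k-1}$. Hence $a$ is a root of a monic integer polynomial with constant term $1$, and both $a$ and $1/a$ are algebraic integers.

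Next, $2P_i=P_{i+1}+\gamma$ for $1\le i<k$, and $P_k=1$. With $M=2^{k-1}-1\ge3$, this gives $P_1=(1+M\gamma)/(M+1)$. The equation $a^{-\Delta_1}P_1=1-P_1$, which defines $a^*$, becomes

$$\frac1M=a^{\Delta_1}(1-\gamma)-\gamma.$$

The right side is an algebraic integer and the left side is not. ∎

## V. Plants of higher dimension

### A. Spectral radius at most one

This class contains chains of integrators and undamped oscillators, with arbitrary Jordan blocks and input matrices. In the classical Hautus test, stabilization is obstructed by an adjoint solution annihilated by $B^T$. With switched delays, it is enough that a convex hull contains zero at every step.

**Theorem 4.** *Suppose that the spectral radius of $A$ is at most one. The plant fails to be stabilizable if and only if there is a bounded sequence $p(t)\in\mathbb R^n$, with $p(0)\ne0$, such that for all $t\ge0$*

$$
p(t)=A^Tp(t+1),\qquad 0\in\operatorname{conv}\{B^Tp(t+d+1):d\in D\}. \tag{13}
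$$

*For rational $A$ and $B$, this condition is decidable.*

*Proof.* Suppose that such a sequence exists. After seeing $v(t)$, the adversary can choose $\sigma(t)$ with $p(t+\sigma(t)+1)^TBv(t)\ge0$. By (2), $p(t)^Tx(t)$ is then nondecreasing. Starting from $x(0)=p(0)$, the state cannot tend to zero.

Conversely, suppose that the plant is not stabilizable. Theorem 1 gives a nonzero seminorm $W$ with $\mathcal TW\ge W$. Let

$$\mathcal K=\{\pi:\pi^T\xi\le W(\xi)\text{ for all }\xi\}.$$

This set is compact and convex. For $\pi\in\mathcal K$, we have $\pi^T\xi\le\max_EW(f_E(\xi,v))$ for all $(\xi,v)$. The right side is the support function of the convex hull of the sets $f_E^T\mathcal K$. Therefore

$$(\pi,0)=\sum_E\alpha_Ef_E^T\pi_E$$

for some $\pi_E\in\mathcal K$ and convex weights $\alpha_E$. Write $\pi=(p,\eta_1,\dots,\eta_N)$, use the same notation for $\pi_E$, and set $\eta_0=0$. By (4),

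$$
p=A^T\sum_E\alpha_Ep_E,\qquad
\eta_j=\sum_{E\ni j}\alpha_EB^Tp_E+\sum_{E\not\ni j}\alpha_E\eta_{E,j+1}\quad(0\le j\le N). \tag{14}
$$

Let $Q$ be the projection of $\mathcal K$ onto the component $p$. It is not $\{0\}$, because $W$ does not vanish on all states $(x,0)$. By (14), $Q\subseteq A^TQ$. Thus every point of $Q$ starts a bounded solution of $p(t)=A^Tp(t+1)$.

Since the spectral radius is at most one, such a point lies in the real subspace $U$ spanned by the real and imaginary parts of the eigenvectors of $A^T$ with eigenvalues of modulus one. Choose a Euclidean norm on $U$ for which $A^T$ is an isometry, and put $S=(A^T|_U)^{-1}$.

Call $\pi\in\mathcal K$ *maximal* if $p$ has the largest norm in $Q$. For maximal $\pi$, strict convexity and (14) force $p_E=Sp$ whenever $\alpha_E>0$. Each of these $\pi_E$ is again maximal. Downward induction on $j$ in (14) now shows that every maximal $\pi$ satisfies

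$$\eta_j\in\operatorname{conv}\{B^TS^{d-j+1}p:d\in D,\ d\ge j\}.$$

At $j=0$ this says that $0\in\operatorname{conv}\{B^TS^{d+1}p:d\in D\}$. Every $S^tp$ is also the first component of a maximal element, so $p(t)=S^tp$ satisfies (13).

Finally, the closure $G$ of $\{S^t:t\ge0\}$ is a compact matrix group. It is therefore the set of real points of the Zariski closure of the group generated by $S$. Equations for the Zariski closure of a finitely generated group of matrices with algebraic entries can be computed [12]. The convex-hull condition is closed, so a sequence as in the theorem exists if and only if

$$\exists p\in U\setminus\{0\}\quad\forall g\in G:\qquad 0\in\operatorname{conv}\{B^TS^{d+1}gp:d\in D\}.$$

This statement is decidable by [10]. ∎

The next result shows that the scalar formula has no algebraic counterpart in dimension two. The use of an infinite discrete family of rotations follows Kozyakin's argument for stability analysis [13].

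**Corollary 2.** *Let $D=\{0,1,2\}$ and $B=(1,0)^T$, and let $A$ be the rotation by $\omega\in(0,\pi/2)$. The plant is stabilizable if and only if*

$$\omega\notin\Big\{\frac{j\pi}{2j+1}:j=1,2,\dots\Big\}.$$

*Consequently, for this $D$, the set of stabilizable plants with $n=2$ and $m=1$ is not semialgebraic.*

*Proof.* The nonzero adjoint solutions give $B^Tp(t+1)=C\sin(\varphi+\omega t)$, with $C\ne0$ and $\varphi$ arbitrary. The numbers $\sin\psi$, $\sin(\psi+\omega)$ and $\sin(\psi+2\omega)$ have the same strict sign exactly when $\psi\bmod\pi\in(0,\pi-2\omega)$. By Theorem 4, the plant is not stabilizable exactly when some orbit $\varphi+\omega t\bmod\pi$ avoids this arc.

If $\omega/\pi$ is irrational, every orbit is dense. If $\omega=j\pi/l$ in lowest terms, an orbit consists of $l$ points spaced by $\pi/l$. It can avoid the arc exactly when $\pi/l\ge\pi-2\omega$, that is, when $l=2j+1$.

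These plants are parametrized semialgebraically by $\cos\omega$, and a semialgebraic subset of the line cannot be countably infinite. ∎

### B. Fully actuated plants

When $B$ has rank $n$, exponentially unstable modes can be treated one at a time.

**Corollary 3.** *Suppose that $B$ has rank $n$, and let $\Lambda$ be the set of eigenvalues of $A$ of modulus at least one.*

1. *If $\Lambda\subset\mathbb R$, the plant is stabilizable if and only if every $a\in\Lambda$ satisfies (1).*
2. *If $D=\{d,d+\Delta\}$, the plant is stabilizable if and only if every $\lambda\in\Lambda$ satisfies*
$$|\lambda|^{d+1}|\lambda^\Delta-1|<|\lambda|^\Delta+1. \tag{15}$$

*Proof.* We may take $B=I$ and $A$ block upper triangular, with each diagonal block acting as multiplication by an eigenvalue on $\mathbb R$ or on $\mathbb C\cong\mathbb R^2$.

If every block is stabilizable, Theorem 1 gives contracting norms $V_i$ for the blocks. For large $M$, the norm $\sum_iM^iV_i$ absorbs the couplings and is contracting for the plant. If some block is not stabilizable, choose the triangular form with that block last. Its seminorm $W$ then satisfies $\mathcal TW\ge W$ for the whole plant. Part 1 follows from Theorem 2.

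For part 2, conditions (1) and (15) agree for real eigenvalues, so consider a complex block $\lambda$. The identity

$$\lambda^\Delta(z+\lambda^{-\Delta}u)-(z+u)=(\lambda^\Delta-1)z$$

and the triangle inequality, whose equality case is attainable, give

$$
\min_{u\in\mathbb C}\max\{|z+u|,\ |z+\lambda^{-\Delta}u|\}=\kappa|z|,\qquad \kappa=\frac{|\lambda^\Delta-1|}{|\lambda|^\Delta+1}. \tag{16}
$$

Divide time into frames of length $d+1$. At the start $t$ of a frame, let

$$z=x(t)+\sum_{\tau<t\le\tau+\sigma(\tau)}\lambda^{t-\tau-\sigma(\tau)-1}v(\tau).$$

If all commands of the frame have the same delay, the next value of $z$ is $\lambda^{d+1}(z+u)$ or $\lambda^{d+1}(z+\lambda^{-\Delta}u)$, where $u=\sum_{j=0}^d\lambda^{-j-d-1}v(t+j)$.

No measurement within the frame depends on this common delay, so the adversary may choose it after seeing $u$. If $|\lambda|^{d+1}\kappa\ge1$, then by (16) it can keep $|z|$ from decreasing, and the block is not stabilizable.

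If $|\lambda|^{d+1}\kappa<1$, send a nonzero command only at the start of each frame. Any earlier such command still in transit must have delay $d+\Delta$, so $z$ is determined by $\xi$. Using the minimizer in (16) makes $z$, $v$ and $x$ decay geometrically. Theorem 1 completes the proof. ∎

## VI. Conclusion

We have characterized delay-independent stabilizability, for every finite set of delays, for scalar plants and for plants of spectral radius at most one. For scalar plants, linear controllers reach the limit with two delays and never with more. For general rational plants the optimal rate is computable to any precision, although no semialgebraic stabilizability criterion exists. Three questions remain.

**Open Question 1.** What is the exact threshold for linear controllers when $k\ge3$? Theorem 3 shows only that it is smaller than $a^*(D)$.

**Open Question 2.** Is there an explicit condition for a fully actuated complex mode of modulus greater than one when $k\ge3$? By the proof of Corollary 3, it would settle all fully actuated plants.

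**Open Question 3.** Is stabilizability decidable for all rational plants? Corollary 1 decides it whenever $\rho^*\ne1$.
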